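# Linear Consensus Is Universal for Decentralized Batch Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent reinforcement learning (MARL) with networked agents, each agent sees only its own reward. Standard algorithms cope by averaging linear statistics of these rewards over the network. We prove that this design is nearly optimal for every function class of small dimension and every task. Suppose that the team reward lies in a class of pseudo-dimension $V$, that the local rewards are unstructured and may exceed it by a polylogarithmic factor, and that there are at least $\log T$ agents, where $T$ is the batch length. Then any interactive protocol that exchanges $B$ bits can be replaced by $\tilde O(V)$ rounds of average consensus on vectors of dimension $\tilde O(B)$. The replacement uses one batch per round and has nearly the same risk on every instance. The factor $V$ in the communication is necessary. The proof also characterizes the communication that each individual class requires, in terms of leading eigenvalues of covariance matrices. The results cover cooperative and two-team competitive problems, with no convexity, mixing or coverage assumptions.

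## 1 Introduction

Multi-agent reinforcement learning (MARL) with networked agents concerns a team that acts in a shared environment without a central controller [1, 2, 3]. States and joint actions are public. Rewards are private and heterogeneous, and the objective is their average. No agent can evaluate this objective alone, so learning requires communication.

Zhang, Yang, Liu, Zhang and Başar [1] analyzed decentralized fitted Q-iteration in this model, for one team and for two competing teams. Their bounds add a *decentralized computation error* to the usual statistical errors. For linear classes they drive it down geometrically with a consensus method [4]. For other classes its size is left as an assumption.

This leaves two questions. Which function classes can a network learn with little communication? When consensus is expensive, is the problem or the method at fault? The second question concerns much of the field. Temporal-difference updates and least-squares gradients at a common parameter are affine in the local rewards, so the usual algorithms learn about the rewards through averages of linear statistics. A general protocol can do much more. Agents may fit nonlinear models to their own data, compare hashes of the results, and question each other adaptively.

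**Main Contribution.** We answer both questions, up to the dimension of the class and logarithmic factors.

First, we prove a simulation theorem (Theorem 4.4). With at least $\log T$ agents, every $B$-bit protocol can be replaced by $\tilde O(V)$ rounds of linear consensus in dimension $\tilde O(B)$. The class, the unknown dynamics and the loss are arbitrary. Consequently, a lower bound against consensus is a lower bound against all algorithms.

Second, we characterize the communication needed by each class (Corollary 4.7). Roughly, $B$ bits fail exactly when some prior on the team reward makes the task hard while its $B$ leading principal components together stay below the noise level.

The main obstacle is that rewards are bounded, so the team reward cannot be hidden behind large random offsets. We hide it behind a hierarchy of small offsets, and we control unrestricted interaction through a recursion for the influence of a coordinate on the transcript.

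**Related Work.** Communication-efficient algorithms are known for networked policy evaluation with linear features [5]. Lower bounds in distributed RL include those of [6], for one-round protocols, and [7], for a family of federated Q-learning algorithms. In both, the machines hold separate samples from a common model. The same is true of the interactive estimation bounds in [8, 9], and of the equivalence between bounded communication and statistical queries in [10]. In our model the agents share the samples, and only the average of their rewards has structure.

The closest results reduce streaming algorithms to linear sketches [12, 13, 14, 15]. They concern exact inputs and long streams. In communication form, the reduction of Hosseini, Lovett and Yaroslavtsev [14] treats one-way protocols over $\mathbb F_2^T$ with at least $10T$ players, whose inputs are masked by uniform group elements. Kallaugher and Price [16] show that such equivalences can fail under boundedness constraints. Our theorem treats bounded noisy rewards, unrestricted interaction and $\log T$ agents, with overhead linear in $B$. We know of no earlier result of this kind for MARL.

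We borrow three ideas. Measuring until no informative query remains follows the statistical query literature [11]. Trimming a distribution by minimax duality follows [18]. The last step of Lemma 5.1 uses the Pythagorean property of protocols from [17].

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean and operator norms. Logarithms are natural, and $\tilde O$ hides polylogarithmic factors. With $d_H(P,Q)=\|\sqrt P-\sqrt Q\|$, we use
$$d_{TV}\le d_H,\qquad d_H^2\le 2d_{TV},\qquad d_H^2\le \mathrm{KL}.$$
Shifting $\mathcal N(0,\sigma^2I)$ by $u$ moves it by at most $\|u\|/\sigma$ in total variation.

## 2 Problem Formulation

### 2.1 Cooperative and Two-Team Batch MARL

A team has $N$ agents. Let $\mathcal X=\mathcal S\times\mathcal A$ in the cooperative setting. In the competitive setting, let $\mathcal X=\mathcal S\times\mathcal A\times\mathcal B$, where $\mathcal B$ is the opponents' joint action set. The opponents' rewards are unobserved and play no role. We take $\mathcal X$ finite, but no bound depends on its size. Rewards are normalized so that $R_{\max}=1$.

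An *environment* $\mathcal E$ consists of a transition kernel and a behavior policy, started in stationarity. Its trajectory is public, and we cut it into batches $\mathcal D_1,\mathcal D_2,\dots$ of $T$ transitions each. We use only that every batch has the same law as $\mathcal D=\mathcal D_1$. Hence we may also take $\mathcal D_\tau=\mathcal D$ for all $\tau$ and resample the rewards, as Algorithm 1 of [1] does.

**Definition 2.1 (Reward System).** A reward system for $f:\mathcal X\to[-1,1]$ is a family of distributions $R(\cdot\mid x)$ on $[-1,1]^N$ under which $N^{-1}\sum_i r^i$ has mean $f(x)$. Given the trajectory, the vectors $(r_t^1,\dots,r_t^N)\sim R(\cdot\mid x_t)$ are independent over $t$. Agent $i$ observes only $r^i_t$.

We call $f$ the *team reward*. Simultaneous rewards may be dependent, as the zero-sum constraint in [1] also requires.

**Definition 2.2 (Learning Problem).** A problem consists of a set of pairs $(\mathcal E,f)$, a finite set $\mathcal O$ of outputs, and a loss $\ell(\mathcal E,f,o)\in[0,1]$.

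For example, $o$ may be a policy written with finite precision. The loss may indicate that it is not $\epsilon$-optimal, or that the opposing team can exploit it by more than $\epsilon$. Policy evaluation and estimation of $Q^*$ are also covered.

### 2.2 Communication Protocols

**Definition 2.3 (Protocol).** In a $B$-bit protocol, the agents receive one batch and write at most $B$ bits on a public board. The next speaker is determined by $\mathcal D$, public randomness and the board. Each bit may also depend on the speaker's rewards and private randomness. Agent 1 then produces an output.

Local computation and the number of rounds are unrestricted. Message passing over a time-varying network is a special case. The risk of a protocol $\mathsf P$ is
$$\operatorname{Risk}(\mathsf P;\mathcal E,f)=\mathbb E_{\mathcal D}\ \sup_R\ \mathbb E\big[\ell(\mathcal E,f,\text{output})\mid\mathcal D\big], \tag{2.1}$$
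where $R$ ranges over the reward systems for $f$. Note the order of the supremum and the expectation. On the observed trajectory, the method must tolerate every division of the team reward. For algorithms that use several batches, we define the risk in the same way, conditioning on all of them.

## 3 Algorithms

We compare general protocols with the following scheme. Let $r^i_\tau\in\mathbb R^T$ be the rewards of agent $i$ in batch $\tau$, and let $\bar r_\tau$ be their average over the agents.

> **Algorithm 1: Linear Consensus with Dimension $m$ and $n$ Rounds**
>
> **For** $\tau=1,\dots,n$:
> 1. From the trajectory, public randomness and $Z_1,\dots,Z_{\tau-1}$, all agents compute the same matrix $W_\tau\in\mathbb R^{m\times T}$ with $\|W_\tau\|\le1$.
> 2. The network averages the vectors $W_\tau r^i_\tau$.
> 3. Every agent records $Z_\tau=\lfloor W_\tau\bar r_\tau+\vartheta_\tau\rfloor$, where $\vartheta_\tau$ is fresh, public and uniform on $[0,1)^m$.
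>
> **Output** a function of the trajectory, public randomness and $Z_1,\dots,Z_n$.

The random rounding turns approximate consensus into exact agreement. Suppose, as in [1, 4], that the mixing matrices are doubly stochastic and that every $B_0$ consecutive steps contract disagreement by a factor $\chi<1$. After $qB_0$ steps, each coordinate at each agent is within $\chi^q\sqrt{NT}$ of the average. All agents then record the correct $Z_1,\dots,Z_n$, except with probability $2mn\chi^q\sqrt{NT}$. So a round takes $\tilde O(B_0/(1-\chi))$ gossip steps. On a public board, the whole algorithm takes $\tilde O(mn)$ bits per agent.

## 4 Theoretical Results

Fix an accuracy $\eta\in(0,1/2)$. We make two assumptions.

**Assumption 4.1 (Capacity).** The team rewards lie in a class $\mathcal F$ of pseudo-dimension at most $V$, where $V\ge1$.

This holds with $V=V_{\mathcal H^+}$ if the value class $\mathcal H$ of [1] contains $0$ and is closed under the Bellman operator, because the team reward is the Bellman backup of $0$. Nothing is assumed about the form of the local rewards. For a sufficiently large universal constant $C$, put
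$$\Gamma=\big(\eta^{-1}\log(eTV/\eta)\big)^{C}.$$

**Assumption 4.2 (Room for Heterogeneity).** Every $f\in\mathcal F$ satisfies $|f|\le1/\Gamma$.

Some gap between the two ranges is needed, since $f(x)=\pm1$ forces all agents to receive the same reward. Below we remove this assumption for classes that are closed under scaling.

We identify a function with its vector of values on a batch. Priors are finitely supported throughout.

**Definition 4.3 (Flat Prior).** A prior $\mu$ on $\mathcal F$ is *$(m,\kappa)$-flat on $\mathcal D$* if the $m$ largest eigenvalues of the covariance matrix of $(f(x_t))_{t\le T}$, for $f\sim\mu$, sum to at most $\kappa$. If $m>T$, we sum all of them.

### 4.1 Universality of Linear Consensus

**Theorem 4.4 (Simulation by Consensus).** Let $N\ge4$ and $B\ge1$, and suppose that Assumptions 4.1 and 4.2 hold. For every learning problem and every $B$-bit protocol $\mathsf P$, there is a linear consensus algorithm $\mathsf C$ with
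$$n\le\Gamma V\ \text{ rounds},\qquad \text{dimension }\ m\le\Gamma\,T^{15/N}B,$$
such that, simultaneously for all pairs $(\mathcal E,f)$ in the problem,
$$\operatorname{Risk}(\mathsf C;\mathcal E,f)\le\operatorname{Risk}(\mathsf P;\mathcal E,f)+\eta .$$
In particular, $m=O(\Gamma B)$ when $N\ge\log T$.

*Proof.* Call an *instance* a pair $(\mathcal E,f)$ together with a rule that assigns a reward system for $f$ to each trajectory. The proof rests on two theorems. The first says that consensus can keep learning until the posterior is flat.

**Theorem 4.5 (Flattening).** Suppose that Assumption 4.1 holds. Let $m\ge1$, $\kappa\in(0,1/2)$ and $n=\lceil C_1V\kappa^{-4}\log(eTV/\kappa)\rceil$, where $C_1$ is universal. For every prior on instances, there is a consensus algorithm with dimension $2m$ and $n$ rounds that has the following property.

Let $\tau$ be uniform on $[n]$, and let $\mu_\tau$ be the posterior of $f$ given $\mathcal D_1,\dots,\mathcal D_n$ and $Z_1,\dots,Z_{\tau-1}$. With probability at least $1-\kappa$, there is a set $\mathcal G$ such that $\mu_\tau(\mathcal G)\ge1-\kappa$ and $\mu_\tau(\cdot\mid\mathcal G)$ is $(m,\kappa)$-flat on $\mathcal D_\tau$. The matrices used come from a finite set that depends only on $m,T,\kappa$.

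The second says that no protocol can learn anything under a flat prior.

**Theorem 4.6 (Concealment).** Let $N\ge4$, $B\ge1$ and $\Gamma_0=(\eta^{-1}\log(eT/\eta))^{C_0}$, where $C_0$ is universal. Fix $\mathcal D$. Let $\mu$ be supported on functions with $|f|\le1/\Gamma_0$, and let it be $(m,1/\Gamma_0)$-flat on $\mathcal D$ for some $m\ge\Gamma_0T^{15/N}B$.

Then one can draw $f\sim\mu$ jointly with a reward system for $f$ so that the following holds. For every $B$-bit protocol there is a distribution $q$ on $\mathcal O$ with
$$d_{TV}\big(\operatorname{law}(f,\text{output}),\ \mu\otimes q\big)\le\eta .$$

These theorems are proved in §5.1 and §5.3. Take $\Gamma_0$ and the least admissible $m$ from Theorem 4.6 with accuracy $\eta/4$, and set $\kappa=\min\{\eta/4,1/\Gamma_0\}$. Fix a prior on instances and run the algorithm of Theorem 4.5. Draw $\tau$ uniformly. If the set $\mathcal G$ exists, output a sample from the distribution $q$ associated with $\mathsf P$, $\mathcal D_\tau$ and $\mu_\tau(\cdot\mid\mathcal G)$. Otherwise output anything.

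Compare this with the following experiment. Given the history before round $\tau$ and the true $f$, draw a reward system as in Theorem 4.6, or use an arbitrary one where this is undefined. Draw fresh rewards on $\mathcal D_\tau$ and run $\mathsf P$. Since $\mathcal D_\tau$ has the law of $\mathcal D$, the expected loss is at most the prior mean of (2.1).

When $\mathcal G$ exists, the conditional laws of $(f,\text{output})$ in the two experiments differ by at most $\eta/4+2\kappa$. In both, the output is independent of $\mathcal E$ given $f$ and the history. The expected losses therefore differ by at most $\eta/4+3\kappa\le\eta$.

Finally, consider the game in which one player picks a consensus algorithm and the other an instance. The payoff is the expected loss minus $\operatorname{Risk}(\mathsf P;\mathcal E,f)$. Restrict the first player to matrices from the finite set, and to choices that are functions of the trajectory and the recorded $Z$'s. This leaves finitely many pure strategies, and against every prior one of them has payoff at most $\eta$. By the minimax theorem, one mixture of them has payoff at most $\eta$ against every instance. Public randomness implements this mixture. The bounds on $m$ and $n$ hold for large $C$. ∎

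The algorithm $\mathsf C$ has three properties that $\mathsf P$ need not have.

- It uses only $\tilde O(V)$ rounds of averaging, however interactive $\mathsf P$ is.
- Its records $Z_\tau$ depend on the rewards only through $\bar r_\tau$, so it can be run with secure summation.
- It has the same risk for every number of agents, and it runs on any network of the kind described in §3.

To remove Assumption 4.2, suppose that the problem contains $(\mathcal E,f/\Gamma)$ whenever it contains $(\mathcal E,f)$. This is natural for linear, sparse and neural classes. Suppose that $\mathsf P$ finds $\epsilon$-optimal policies. Apply the theorem to $\mathcal F/\Gamma$ and feed $\mathsf C$ the rewards divided by $\Gamma$. Values scale linearly with rewards, so $\mathsf C$ finds $\Gamma\epsilon$-optimal policies for the original class.

### 4.2 The Communication Needed by a Given Class

Now fix the trajectory $\mathcal D$, resample the rewards in each round, and consider any loss $\ell(f,o)$. Define
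$$\Psi(m,\kappa)=\sup\Big\{\min_{o\in\mathcal O}\ \mathbb E_{f\sim\mu}\,\ell(f,o)\ :\ \mu\text{ is }(m,\kappa)\text{-flat on }\mathcal D\Big\}.$$
This quantity involves no agents and no protocols.

**Corollary 4.7 (Spectral Characterization).** Under the hypotheses of Theorem 4.4:

(a) Every $B$-bit protocol has worst-case risk at least $\Psi(\lceil\Gamma T^{15/N}B\rceil,1/\Gamma)-\eta$.

(b) For every $m$ and $\kappa\in(0,1/2)$, some consensus algorithm with dimension $2m$ and $O(V\kappa^{-4}\log(eTV/\kappa))$ rounds has worst-case risk at most $\Psi(m,\kappa)+2\kappa$.

Let $m^*$ be the least $m$ with $\Psi(m,1/\Gamma)\le1/4$, and take $\eta=1/20$ and $N\ge\log T$. Then risk $1/5$ requires $\tilde\Omega(m^*)$ bits, while $\tilde O(Vm^*)$ bits per agent give risk $1/3$. For a class of fixed pseudo-dimension and polylogarithmically many agents, this determines the communication up to polylogarithmic factors in bits and samples.

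**Example 4.8.** Let $\mathcal F$ consist of $M\ge2$ functions that are orthogonal on $\mathcal D$, each with squared norm $S\ge1$. The task is to identify $f$. The uniform prior has eigenvalues at most $S/M$, so $m^*\ge M/(\Gamma S)$. Conversely, a prior under which every guess fails with probability above $1/4$ has covariance of trace at least $S/4$ and rank at most $M$. Hence $m^*\le\lceil M/S\rceil$.

For instance, let the states run once through a fixed cycle on $\{\pm1\}^d$, so that $T=2^d$. Let $f_j(s,a)=b\,a\,\chi_j(s)$, where $a=\pm1$ and $\chi_j$ is a parity. Each $f_j$ is a ReLU network with one hidden layer of $O(d)$ units, and $M/S=b^{-2}$. By Parseval's identity, a stationary policy is $b/(2(1-\gamma))$-optimal from a uniform start for at most four indices $j$. The same prior therefore shows that finding such a policy takes $\tilde\Omega(b^{-2})$ bits. So no algorithm extends the geometric decay of the computation error in [1] to these networks.

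### 4.3 Necessity of the Factor $V$

**Proposition 4.9.** Fix $\eta$. For all large $V$, there is a problem that satisfies Assumptions 4.1 and 4.2, with $T=\tilde O(V)$, for which the following holds. A protocol with $N\,\mathrm{polylog}(NV)$ bits has risk at most $0.1$. Every consensus algorithm with worst-case risk below $0.4$ has $mn=\Omega(V/\log V)$.

## 5 Proofs of the Main Results

### 5.1 Proof of Theorem 4.5

Let $\delta=\kappa^2/(2304\sqrt T)$. Let $\mathcal W$ be a finite $\delta$-net, in operator norm, of the $2m\times T$ matrices of norm at most one. In round $\tau$, restrict all functions to $\mathcal D_\tau$, draw $f,f'$ independently from $\mu_\tau$, and define
$$\Delta_\tau=\sup_{\|W\|\le1}\ \mathbb E\min\{1,\|W(f-f')\|\}.$$
The algorithm chooses the $W_\tau\in\mathcal W$ that maximizes this expectation.

**Step (i): $\Delta_\tau$ is usually small.** A class of $[-1,1]$-valued functions of pseudo-dimension $V$ has, on any $nT$ points, a sup-norm $\delta$-cover of size at most $(1+2nT/\delta)^V$ [19, Theorem 12.2]. Fix such a cover on the trajectory, and let $g,g'$ be the elements assigned to $f,f'$.

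Condition on the history before round $\tau$, and let $f$ be the true team reward. Let $I_\tau$ be the conditional mutual information between $g$ and $Z_\tau$. Write $W=W_\tau$ and $d=\|W(g-g')\|$. Set
$$\zeta=\frac{\langle Z_\tau-W(g+g')/2,\ W(g-g')\rangle}{d\max\{1,d\}},$$
with $\zeta=0$ if $d=0$.

Given the instance, $Z_\tau$ has mean $Wf$ and covariance at most $WW^\top+\frac14I\preceq\frac54I$. Also $\|W(f-g)\|\le\delta\sqrt T\le\frac12$. Therefore
$$\mathbb E\zeta\ge\tfrac12\mathbb E\min\{1,d\}-\delta\sqrt T,\qquad \mathbb E\zeta^2\le\tfrac94 .$$

Let $P$ and $P'$ be the laws of $(g,g',Z_\tau)$ and $(g',g,Z_\tau)$. Each is within Hellinger distance $\sqrt{I_\tau}$ of the product of the marginals. Exchanging $g$ and $g'$ changes the sign of $\zeta$, so Cauchy–Schwarz gives
$$2\,\mathbb E\zeta=\sum\zeta\,(\sqrt P+\sqrt{P'})(\sqrt P-\sqrt{P'})\le6\sqrt{I_\tau}.$$
Passing from $g,g'$ to $f,f'$ costs $2\delta\sqrt T$, and so does passing from $\mathcal W$ to all matrices. Hence $\Delta_\tau\le6\sqrt{I_\tau}+6\delta\sqrt T$.

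By the chain rule, $\sum_\tau\mathbb EI_\tau\le V\log(1+2nT/\delta)$. For uniform $\tau$ and large $C_1$, this gives $\mathbb E\Delta_\tau\le\kappa^2/192$. Thus $\Delta:=\Delta_\tau\le\kappa/192$ with probability at least $1-\kappa$. We assume this from now on.

**Step (ii): From matrices to quadratic forms.** Let $\mathcal K=\{\Sigma:0\preceq\Sigma\preceq I,\ \operatorname{tr}\Sigma\le m\}$, and write $\|u\|_\Sigma^2=u^\top\Sigma u$. Fix $\Sigma\in\mathcal K$, with eigenvalues $\sigma_i$ and orthonormal eigenvectors $u_i$.

Partition the eigenvalues into as few groups as possible, each with sum at most one. Any two groups together have sum above one, so there are at most $2m$ groups. For each group, form the row $\sum_i\pm\sqrt{\sigma_i}\,u_i^\top$ with independent uniform signs. These rows are orthogonal and have norm at most one. Padded with zero rows, they give a matrix $W$ with $\|W\|\le1$.

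For every $u$, we have $\mathbb E\|Wu\|^2=\|u\|_\Sigma^2$ and $\mathbb E\|Wu\|^4\le3\|u\|_\Sigma^4$. By the Paley–Zygmund inequality, $\|Wu\|^2\ge\|u\|^2_\Sigma/2$ with probability at least $1/12$. It follows that
$$\mathbb E\min\{1,\|f-f'\|_\Sigma^2\}\le24\Delta\qquad\text{for all }\Sigma\in\mathcal K .$$

**Step (iii): Trimming.** Write $\min\{1,y\}=\min_{\theta\in[0,1]}(\theta y+1-\theta)$. The minimax theorem gives weights $\theta(f,f')\in[0,1]$ such that
$$\mathbb E\big[\theta\,\|f-f'\|^2_\Sigma+1-\theta\big]\le24\Delta\qquad\text{for all }\Sigma\in\mathcal K .$$
Let $\mathcal G=\{f:\mathbb E_{f'}[1-\theta(f,f')]\le\frac14\}$. Then $\mu_\tau(\mathcal G^c)\le96\Delta\le\kappa/2$.

Put $A(f)=\mathbb E_{f'}[\theta(f,f')\|f-f'\|_\Sigma^2]$. For $f,h\in\mathcal G$, the weight $\min\{\theta(f,f'),\theta(h,f')\}$ has mean at least $\frac12$. Multiply
$$\|f-h\|_\Sigma^2\le2\|f-f'\|^2_\Sigma+2\|h-f'\|_\Sigma^2$$
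by this weight and average over $f'$. We obtain $\frac12\|f-h\|_\Sigma^2\le2A(f)+2A(h)$.

Now average over independent $f,h\sim\mu_\tau(\cdot\mid\mathcal G)$. The covariance matrix of this conditional law satisfies
$$\operatorname{tr}(\Sigma\operatorname{Cov})\le4\cdot\frac{24\Delta}{\mu_\tau(\mathcal G)}\le192\Delta\le\kappa .$$
Taking $\Sigma$ to be the projection onto the leading $m$ eigenvectors proves flatness. ∎

### 5.2 A Multiscale Communication Game

Fix integers $L,M\ge1$ and numbers $p\in(0,\frac12]$ and $\rho\ge1$. Put
$$k=Mp^L,\qquad v_l=\rho^2p^{L-l}\quad(0\le l\le L),\qquad v_{-1}=0.$$
Draw nested sets $[M]=S_0\supseteq S_1\supseteq\dots\supseteq S_L$, keeping each element independently with probability $p$ at each level. Given these sets, draw independent vectors $X^l,Y^l\in\mathbb R^M$ for $0\le l\le L$. Their coordinates are independent $\mathcal N(0,v_l-v_{l-1})$ on $S_l$ and zero elsewhere. Let $X=\sum_lX^l$ and $Y=\sum_lY^l$.

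There are $2L+1$ players. For each $l\ge1$, one player holds $X^l$ and another holds $Y^l$. Nobody holds $X^0$ or $Y^0$. The last player, called the *balancer*, holds a vector $z$.

**Lemma 5.1.** Let $J$ be uniform on $[M]$, and condition on $J\in S_L$. Let $\Pi$ be the transcript of any $B$-bit protocol with private randomness. The laws of $(J,\Pi)$ for $z=-X-Y$ and for $z=e_J-X-Y$ differ in total variation by at most
$$\frac1\rho+2\left(6L\sqrt{\frac B{pk}}+\frac1\rho\right)^{1/2}.$$

*Proof.* The probability of a transcript $\pi$ factorizes as
$$g_\pi(z)\prod_{l=1}^La_{l,\pi}(X^l)\,b_{l,\pi}(Y^l),$$
with all factors in $[0,1]$. In Steps (i) and (ii) we take $z=-X-Y$ and do not condition on $J$.

Define $w^l=X^l+Y^l$, $c^l=X^l-Y^l$ and $U^l=c^0+\dots+c^l$. Let $\Omega_l=(S_0,\dots,S_l,w^0,\dots,w^l)$ and $\Omega=\Omega_L$. The balancer's input is a function of $\Omega$. Given $\Omega$, the variables $c_j^l$ are independent centered Gaussians whose variances depend only on the sets. This independence is the reason for having two players at each level.

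Suppressing $\pi$, put $h_l=a_{l,\pi}b_{l,\pi}$ and
$$H_l=\mathbb E[h_1\cdots h_l\mid\Omega,U^l],\qquad\Phi_l=g_\pi(z)\prod_{i>l}\mathbb E[h_i\mid\Omega].$$
Then $\mathbb P(\Pi=\pi\mid\Omega,U^l)=\Phi_lH_l$. Moreover $H_0=1$, and $H_l$ depends only on $(\pi,\Omega_l,U^l)$.

For $j\in S_l$, let $\mathbb E_j$ and $\operatorname{Var}_j$ act on $U_j^l\sim\mathcal N(0,2v_l)$ alone. Define the *influence*
$$\varphi_{l,j}(\pi)=\frac{\operatorname{Var}_j\sqrt{H_l}}{\mathbb E_jH_l}\in[0,1],$$
with $0/0=0$. It does not depend on $U^l_j$, so
$$\mathbb E[\varphi_{l,j}(\Pi)\mid\Omega]=\sum_\pi\Phi_l\,\mathbb E\big[\operatorname{Var}_j\sqrt{H_l}\mid\Omega\big]. \tag{5.1}$$
We will bound
$$\mathcal I_l=\mathbb E\sum_{j\in S_l}\varphi_{l,j}(\Pi),\qquad\mathcal I_l'=\mathbb E\sum_{j\in S_l}\varphi_{l-1,j}(\Pi).$$

**Step (i): Subsampling gains a factor $p$.** For fixed $\pi$ and $t\in(0,1)$, let
$$\Xi_\pi=t\sum_{j\in S_l}\varphi_{l-1,j}(\pi)-p(e^t-1)\sum_{j\in S_{l-1}}\varphi_{l-1,j}(\pi).$$
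Given $(\Omega_{l-1},U^{l-1})$, these influences are fixed numbers in $[0,1]$, and $S_l$ is a $p$-subsample of $S_{l-1}$. Since $e^{t\varphi}-1\le\varphi(e^t-1)$, we have $\mathbb Ee^{\Xi_\pi}\le1$.

There are at most $2^B$ transcripts, so $\mathbb E\,\Xi_\Pi\le\log\mathbb E\sum_\pi e^{\Xi_\pi}\le B$. Using $e^t-1\le t/(1-t)$, we get $\mathcal I'_l\le p\mathcal I_{l-1}/(1-t)+B/t$. Optimizing over $t$ gives
$$\sqrt{\mathcal I_l'}\le\sqrt{p\,\mathcal I_{l-1}}+\sqrt B. \tag{5.2}$$

**Step (ii): Adding a level loses a factor $1/p$.** Fix $\Omega$ and $j\in S_l$. Write $u=U^{l-1}_j$, $c=c_j^l$ and $y=(U_i^l)_{i\ne j}$. Define
$$\psi_\pi=\sqrt{\mathbb P(\Pi=\pi\mid\Omega,u+c,y)},\qquad\psi'_\pi=\sqrt{\mathbb P(\Pi=\pi\mid\Omega,u,c,y)}.$$
Use the norm $\|\psi\|_*^2=\sum_\pi\mathbb E[\psi_\pi^2\mid\Omega]$. Let $\mathsf D$ be the orthogonal projection that subtracts the mean over $u$, with $c$ and $y$ fixed. We need three estimates.

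First, for fixed $y$, the function $\psi_\pi=\sqrt{\Phi_lH_l}$ depends only on $u+c$. The squared correlation between $u+c$ and $c$ is $1-p$. The maximal correlation of a Gaussian pair equals its absolute correlation, so conditioning on $c$ explains at most a fraction $1-p$ of the variance of $\psi_\pi$. By (5.1),
$$\|\mathsf D\psi\|_*^2\ge p\,\mathbb E[\varphi_{l,j}(\Pi)\mid\Omega].$$

Second, $(\psi'_\pi)^2$ is the average of $\Phi_lh_lH_{l-1}$ over the other coordinates of $(U^{l-1},c^l)$. Their conditional law depends on $y$ but not on $(u,c)$. Let $\tilde u$ be an independent copy of $u$. The reverse triangle inequality in $L^2$ gives
$$\big(\psi'_\pi(u)-\psi'_\pi(\tilde u)\big)^2\le\mathbb E\Big[\Phi_lh_l\big(\sqrt{H_{l-1}(u)}-\sqrt{H_{l-1}(\tilde u)}\big)^2\,\Big|\,\Omega,u,\tilde u,c,y\Big].$$
Given $\Omega$, the factor $h_l$ is independent of $U^{l-1}$, and $\Phi_l\mathbb E[h_l\mid\Omega]=\Phi_{l-1}$. Take expectations, divide by two, and use (5.1). This yields
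$$\|\mathsf D\psi'\|_*^2\le\mathbb E[\varphi_{l-1,j}(\Pi)\mid\Omega].$$

Third, $d_H^2\le\mathrm{KL}$ gives $\|\psi-\psi'\|_*^2\le I(\Pi;U^{l-1}_j\mid U^l)$, where the information is computed given $\Omega$. The coordinates of $U^{l-1}$ are independent given $(\Omega,U^l)$. Hence these terms sum over $j$ to at most $I(\Pi;U^{l-1}\mid U^l)\le B$.

Now $\|\mathsf D\psi\|_*\le\|\mathsf D\psi'\|_*+\|\psi-\psi'\|_*$. Minkowski's inequality over $j$ and $\Omega$ gives
$$\sqrt{p\,\mathcal I_l}\le\sqrt{\mathcal I'_l}+\sqrt B. \tag{5.3}$$
The factors $p$ in (5.2) and (5.3) cancel exactly, so $\sqrt{\mathcal I_l}\le\sqrt{\mathcal I_{l-1}}+2\sqrt{B/p}$. Since $\mathcal I_0=0$,
$$\mathcal I_L\le4L^2B/p. \tag{5.4}$$

**Step (iii): Planting a coordinate.** From now on, condition on $J\in S_L$. The mean of $\varphi_{L,J}(\Pi)$ is then $\varepsilon^2:=\mathcal I_L/k$. Let $U=U^L$, and let $\tilde U$ be $U$ with coordinate $J$ resampled. By (5.1), the transcript laws given $(\Omega,U)$ and given $(\Omega,\tilde U)$ have mean squared Hellinger distance $2\varepsilon^2$. Their mean total variation distance is thus at most $\sqrt2\,\varepsilon$.

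Given the sets, let $Q(X,Y;z)$ be the transcript law in the following experiment. The balancer holds $z$, and the two families $(X^l)$ and $(Y^l)$ are drawn independently, conditioned on their sums $X$ and $Y$. This law is defined for all $X,Y,z$, and it has the product form
$$Q(X,Y;z)(\pi)=g_\pi(z)\,F_\pi(X)\,G_\pi(Y). \tag{5.5}$$

Put $z=-X-Y$. Given the sets, $(w^l)$ is independent of $(U,\tilde U)$. By convexity, the bound $\sqrt2\varepsilon$ persists when we average over $(w^l)$ with its sum fixed. Replacing $U$ by $U+2e_J$ changes the joint law of $(U,\tilde U)$ by at most $1/\rho$. It changes $(X,Y)$ to $(X',Y')=(X+e_J,Y-e_J)$. Comparing both $U$ and $U+2e_J$ with $\tilde U$, we obtain
$$\mathbb E\,d_{TV}\big(Q(X,Y;z),Q(X',Y';z)\big)\le2\sqrt2\,\varepsilon+1/\rho. \tag{5.6}$$

Write $\mathrm{BC}(P,Q)=\sum\sqrt{PQ}=1-d_H^2/2$, and suppress $z$. By (5.5) and the arithmetic–geometric mean inequality,
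$$\mathrm{BC}\big(Q(X,Y),Q(X',Y)\big)+\mathrm{BC}\big(Q(X,Y'),Q(X',Y')\big)\ge2\,\mathrm{BC}\big(Q(X,Y),Q(X',Y')\big).$$
The second term on the left is at most one. Hence
$$d_{TV}\big(Q(X,Y),Q(X',Y)\big)\le2\,d_{TV}\big(Q(X,Y),Q(X',Y')\big)^{1/2}. \tag{5.7}$$

Given $J$, the transcript with the planted coordinate has law $\mathbb E\,Q(X,Y;e_J-X-Y)$. Shifting $X$ by $e_J$ changes this by at most $1/\rho$ and turns it into $\mathbb E\,Q(X',Y;-X-Y)$. Combining (5.4), (5.6) and (5.7) with Jensen's inequality proves the lemma. ∎

### 5.3 Proof of Theorem 4.6

It suffices to prove the bound $12\eta$ for $\eta\le\frac13$ and then rescale $\eta$. Choose
$$L=\min\Big\{\Big\lfloor\frac{N-2}2\Big\rfloor,\ \Big\lceil\log\frac{eT}\eta\Big\rceil\Big\},\qquad \frac1p=\Big\lceil\Big(\frac{T^3}\eta\Big)^{1/L}\Big\rceil,\qquad k=\Big\lceil\frac{L^2B}{p\eta^4}\Big\rceil,\qquad M=kp^{-L},$$
$$K=2L+1,\qquad\rho=\eta^{-2},\qquad\Lambda=\log\frac{eKT}\eta,\qquad\beta=\frac1{10K^2\rho\Lambda},\qquad\sigma=2\rho\beta .$$
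Since $\lfloor(N-2)/2\rfloor\ge N/5$, we have $1/p\le2\max\{e^3,(T^3/\eta)^{5/N}\}$. For large $C_0$, the hypotheses therefore imply that $|f|\le\beta/3$ and that $\mu$ is $(k,\eta^3\beta^2)$-flat. With these parameters, the bound in Lemma 5.1 is at most $6\eta$.

**Step (i): A dictionary of decoys.** Let $\bar f=\mathbb E_\mu f$. Let $P$ project onto those of the $k$ leading covariance eigenvectors that have positive eigenvalue. Call $f$ *regular* if $\|P(f-\bar f)\|\le\eta\beta$. By flatness and Markov's inequality, $f$ is regular with probability at least $1-\eta$.

Put $a(f)=(I-P)(f-\bar f)$ for regular $f$, and $a(f)=0$ otherwise. Every remaining eigenvalue is at most the mean of the leading $k$. Hence
$$\|a(f)\|_\infty\le\beta,\qquad\mathbb E\,a(f)a(f)^\top\preceq(\beta^2/k)I .$$
Each $a(f)$ lies in the span of the centered support of $\mu$. It thus takes equal values at repeated visits to a point of $\mathcal X$.

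Draw $f_1,\dots,f_M$ independently from $\mu$, draw $J$ uniformly from $[M]$, and set $f=f_J$. Let $\mathbf A$ have columns $a(f_j)$. Call the dictionary *good* if
$$\mathbf A\mathbf A^\top\preceq(2M\beta^2/k)\,I. \tag{5.8}$$
If $k\ge T$, then $\mathbf A=0$. Otherwise, $\mathbf A\mathbf A^\top/M$ has mean squared Frobenius distance at most $T^2\beta^4/M$ from its expectation. By Chebyshev's inequality, (5.8) fails with probability at most $T^2k^2/M\le T^3p^L\le\eta$.

**Step (ii): The reward system.** Draw the vectors of §5.2, conditioned on $J\in S_L$. From agents $2,\dots,N$, form $K$ disjoint groups of size $N'=\lfloor(N-1)/K\rfloor$, one for each player. Put $\omega=N/N'\le2K$.

All members of a group receive the same rewards. On $\mathcal D$, the groups at level $l\ge1$ receive $\omega\mathbf AX^l$ and $\omega\mathbf AY^l$. The balancer's group receives
$$\omega\Big(f-\sum_{l=1}^L\mathbf A(X^l+Y^l)+\sigma\xi\Big), \tag{5.9}$$
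where the $\xi_t$ are independent standard Gaussians clipped to $[-2\Lambda,2\Lambda]$. All other agents, including agent 1, receive zero. At points outside $\mathcal D$, every agent receives $f(x)$. The mean team reward is exactly $f$.

We check that the rewards are bounded. Fix a good dictionary, $J$, a level $l$ and a time $t$. The sum $\sum_{j\in S_l\setminus\{J\}}\mathbf A_{tj}^2/\beta^2$ has independent terms in $[0,1]$, and its mean is at most $2p^{l-L}$ by (5.8). By the Chernoff bound, it is at most $4p^{l-L}+\Lambda$, except with probability $e^{-\Lambda}$.

On that event, $(\mathbf AX^l)_t$ and $(\mathbf AY^l)_t$ are conditionally Gaussian with variance at most
$$v_l\beta^2(1+4p^{l-L}+\Lambda)\le6\rho^2\beta^2\Lambda .$$
Each exceeds $4\rho\beta\Lambda$ in absolute value with probability at most $2e^{-\Lambda}$. By a union bound, none does, except with probability $5LTe^{-\Lambda}\le\eta$. In that case every reward has absolute value at most
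$$2K\big(\beta/3+4K\rho\beta\Lambda\big)\le1 .$$
If the dictionary is not good or this bound fails, give every agent the reward $f$. This always defines a reward system for $f$, and it does not depend on the protocol.

**Step (iii): Reduction to the game.** Extend the protocol arbitrarily to rewards outside $[-1,1]$. Fix its public randomness and the private randomness of the agents outside the groups. The output is now a function of the transcript.

Modify the experiment as follows.

1. Make the protocol silent when the dictionary is not good.
2. Keep the constructed rewards even if the bound in Step (ii) fails.
3. Remove the clipping of $\xi$.
4. Replace $f$ by $\bar f+\mathbf Ae_J$ in (5.9).

Each of the first three changes costs at most $\eta$ in total variation. The fourth costs at most $2\eta$, because for regular $f$ it shifts $\sigma\xi$ by a vector of norm at most $\eta\beta$.

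For a good dictionary, $\mathbf A(X^0+Y^0)$ has covariance $2v_0\mathbf A\mathbf A^\top\preceq4\rho^2\beta^2I=\sigma^2I$. We may therefore write $\sigma\xi=-\mathbf A(X^0+Y^0)+\xi'$ with an independent Gaussian $\xi'$. The rewards of the balancer's group become
$$\omega(\bar f+\mathbf Az+\xi'),\qquad z=e_J-X-Y .$$
Given the dictionary, each player can now simulate its group from its own input, with $\xi'$ as the balancer's private randomness. By Lemma 5.1, replacing $z$ by $-X-Y$ changes the law of $(f_J,\Pi)$ by at most $6\eta$.

It remains to remove the conditioning on $J\in S_L$. Consider the experiment with $z=-X-Y$ and unconditioned sets, and let $q_0$ be its transcript law. The pairs $(f_j,\mathbf 1\{j\in S_L\})$ are independent, so
$$B\ge\sum_jI\big(\Pi;f_j,\mathbf 1\{j\in S_L\}\big)\ge p^L\sum_j\mathrm{KL}\big(\operatorname{law}(f_j,\Pi\mid j\in S_L)\,\big\|\,\mu\otimes q_0\big).$$
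The average of these divergences is at most $B/k\le\eta^2$. Hence the conditioned law of $(f_J,\Pi)$ is within $\eta$ of $\mu\otimes q_0$.

The total error is at most $5\eta+6\eta+\eta=12\eta$. Passing from the transcript to the output, and averaging over the randomness that we fixed, completes the proof. ∎

### 5.4 Proof of Corollary 4.7

For (a), apply Theorem 4.6 to any prior $\mu$ in the supremum defining $\Psi$. The protocol's mean loss is at least $\mathbb E_{\mu\otimes q}\ell-\eta\ge\min_o\mathbb E_\mu\ell(f,o)-\eta$.

For (b), fix a prior on instances and apply Theorem 4.5. In a uniformly chosen round, output the best $o$ for $\mu_\tau(\cdot\mid\mathcal G)$ if $\mathcal G$ exists. The expected loss is at most $\Psi(m,\kappa)+2\kappa$. The minimax argument from the proof of Theorem 4.4 removes the prior. ∎

### 5.5 Proof of Proposition 4.9

Let $b=(\log V)^{-C'}$ and $T=\lceil C'V/b^4\rceil$, with $C'$ large. Fix a trajectory with $T$ distinct points, and let $\langle\cdot,\cdot\rangle$ be the inner product divided by $T$. By Hoeffding's inequality, there are $2^V$ vectors $\phi\in\{\pm1\}^T$ whose pairwise inner products are at most $b^2/200$ in absolute value. Let $\mathcal F=\{b\phi\}$. Both assumptions hold for large $V$. The task is to output a bit $y(\phi)$, for a labeling $y$ chosen below.

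*The protocol.* Suppose that $h$ of the vectors satisfy $|\langle r^i,\phi\rangle|>b/10$. Cauchy–Schwarz gives $(hb/10)^2\le h+h^2b^2/200$, so $h\le200/b^2$. For each such $\phi$, agent $i$ announces three things: a public random hash of $\phi$ with $O(\log(N/b))$ bits, the bit $y(\phi)$, and $\langle r^i,\phi\rangle$ to within $b/10$.

With probability at least $0.9$, distinct announced vectors have distinct hashes, and $|\langle\bar r-f,\phi\rangle|\le b/10$ for all $\phi$. Average the announced values for each hash, counting missing values as zero. The true vector scores at least $0.8b$, and every other vector scores at most $0.3b$. Agent 1 outputs the bit attached to the highest score.

*The lower bound.* Give every agent the noiseless reward $f$. Once all randomness is fixed, a consensus algorithm is a decision tree of depth $mn$. Each node evaluates $\lfloor w^\top f+\vartheta\rfloor$, which takes at most $3\sqrt T$ values. Counting the faces of a hyperplane arrangement in the variables $(w,\vartheta)\in\mathbb R^{T+1}$ shows that there are $2^{O(TV)}$ such functions on $\mathcal F$.

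If $(3\sqrt T)^{mn}\le2^{V/2}$, these trees compute at most $\exp(O(2^{V/2}TV))$ labelings. A uniformly random labeling agrees with a fixed one on more than $60\%$ of $\mathcal F$ with probability at most $\exp(-2^V/50)$. So for some $y$, every such tree errs on at least $40\%$ of $\mathcal F$. Worst-case risk below $0.4$ therefore requires $mn=\Omega(V/\log V)$. ∎

## 6 Conclusions

We showed that linear consensus can simulate every communication protocol for batch MARL with private rewards, at a cost of $\tilde O(V)$ in communication and samples. The same argument characterizes the communication needed by an individual function class. It thereby identifies when the decentralized computation error of [1] is forced by the problem.

The result has four limitations. The consensus algorithm comes from a minimax argument and need not be computationally efficient. The overhead is polylogarithmic only for teams of about $\log T$ agents or more. The risk (2.1) lets the division of the reward depend on the trajectory, and we have not proved the simulation for protocols that tolerate only divisions fixed before a random trajectory is drawn. Finally, for classes that are not closed under scaling, we need the polylogarithmic gap in Assumption 4.2.

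## References

[1] K. Zhang, Z. Yang, H. Liu, T. Zhang, T. Başar. Finite-sample analysis for decentralized batch multi-agent reinforcement learning with networked agents. arXiv:1812.02783, 2018.

[2] S. Kar, J. M. F. Moura, H. V. Poor. QD-learning: A collaborative distributed strategy for multi-agent reinforcement learning through consensus + innovations. *IEEE Trans. Signal Processing*, 2013.

[3] K. Zhang, Z. Yang, H. Liu, T. Zhang, T. Başar. Fully decentralized multi-agent reinforcement learning with networked agents. *ICML*, 2018.

[4] A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optimization*, 2017.

[5] Z. Chen, Y. Zhou, R. Chen. Multi-agent off-policy TD learning: Finite-time analysis with near-optimal sample complexity and communication complexity. arXiv:2103.13147, 2021.

[6] J. K. Ziomek, J. Wang, Y. Yang. Settling the communication complexity for distributed offline reinforcement learning. arXiv:2202.04862, 2022.

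[7] S. Salgia, Y. Chi. The sample-communication complexity trade-off in federated Q-learning. arXiv:2408.16981, 2024.

[8] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[9] J. Acharya, C. L. Canonne, Z. Sun, H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562, 2020.

[10] J. Steinhardt, G. Valiant, S. Wager. Memory, communication, and statistical queries. *COLT*, 2016.

[11] V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.

[12] Y. Li, H. L. Nguyen, D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.

[13] Y. Ai, W. Hu, Y. Li, D. P. Woodruff. New characterizations in turnstile streams with applications. *CCC*, 2016.

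[14] K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. arXiv:1809.09063, 2018.

[15] C. Jiang, Y. Liu, H. Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.

[16] J. Kallaugher, E. Price. Separations and equivalences between turnstile streaming and linear sketching. arXiv:1905.02358, 2019.

[17] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Computer and System Sciences*, 2004.

[18] J. Steinhardt, M. Charikar, G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

[19] M. Anthony, P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
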